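\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Capacity Region for the Gaussian Multiple Access Channel with Common and Private States and Message-Cooperating Encoders\\ When One Private State Is Weak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user Gaussian multiple-access channel with three independent additive Gaussian states is studied. Both encoders know both messages and, non-causally, a common state of power $Q_0$. Encoder $i$ has power $P_i$ and also knows, non-causally, a private state of power $Q_i$, which it does not share. The noise power is $N$. We determine the capacity region for all $Q_0$ and $Q_1$ whenever $Q_2\le\frac1{20}\min\{P_2,\,P_1^2/(P_1+N)\}$. For the symmetric channel we also determine it whenever $P\ge3Q$ or $N\ge2Q$. In these regimes the achievable region of Zamanighomi, Emadi, Shirani Chaharsooghi and Aref is optimal and the common state costs nothing. The converse uses a genie adapted to the code, which describes the weakly interfered encoder's departure from linear state cleaning at a nearly optimal rate--distortion tradeoff.
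\end{abstract}

\section{\textbf{Introduction}}
Gel'fand and Pinsker \cite{GP} found the capacity of a channel whose state is known non-causally at the transmitter. Costa \cite{Costa} then showed that, in the Gaussian case, dirty paper coding (DPC) makes such a state harmless. The same holds for the Gaussian multiple-access channel (MAC) when all encoders know the state \cite{KSS}. A state known to only one encoder does cause a loss. For that case, Somekh-Baruch, Shamai and Verd\'u \cite{SSV} found the common-message capacity, and Yang \emph{et al.} \cite{YLSP} found the sum capacity with independent messages.

Less is known when each encoder has a state of its own. Philosof \emph{et al.} \cite{PZEK} showed that the encoders can align their states on a common lattice and outperform Gaussian binning by an unbounded amount. Their capacity results concern infinitely strong states. For finite state powers, Wang \cite{Wang} approximated the capacity region without cooperation to within a constant gap.

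Cooperation by cribbing was introduced by Willems and van der Meulen \cite{WvM}, and was combined with one informed encoder by Bross and Lapidoth \cite{BL}. Zamanighomi, Emadi, Shirani Chaharsooghi and Aref \cite{ZESA} considered two cribbing encoders with one common and two private states. In their Gaussian scheme, cribbing is used to exchange the messages. The encoders then combine coherent transmission, DPC, and partial cleaning of the private states. The resulting rate does not depend on the common state, and they proved it optimal when both private states are absent.

In this paper, we prove that their rate is the capacity of the channel with shared messages as soon as
\[
Q_2\le\tfrac1{20}\min\{P_2,\;P_1^2/(P_1+N)\},
\]
where $Q_i$ are the private state powers, $P_i$ the transmit powers, and $N$ the noise power. The other two states may have any power. For $P_1\ge N$ it suffices that $Q_2\le\min\{P_1,P_2\}/40$, and the statement becomes false if $20$ is replaced by a constant below $1$. For the symmetric channel, either $P\ge3Q$ or $N\ge2Q$ suffices, which settles the numerical example of \cite{ZESA}. To our knowledge, the capacity with shared messages was not previously known for any channel with two independent private states of finite positive power.

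The converse must exclude a specific strategy. Even when its state is weak, encoder 2 can quantize it, amplify the result, and align it with a lattice used by encoder 1. We reveal this coarse part of its signal through a genie that solves a rate--distortion problem for the given code. The revealed part is then shown to cost output entropy, and the unrevealed part is shown to act as noise. The estimate for encoder 1 is of the type used in \cite{SSV}, \cite{PZEK}. The choice of genie is related to the optimality conditions of rate--distortion theory \cite{Blahut} and to low-entropy decompositions of measures \cite{Eldan}.

Section II defines the channel. Section III states and proves the main result. Section IV treats the symmetric channel, and Section V concludes.

\section{\textbf{Channel Model}}
Logarithms are natural unless stated otherwise. For random $n$-vectors we write $\ip{A}{B}=\frac1n\E[A\cdot B]$ and $\|A\|^2=\ip{A}{A}$. All entropies, mutual informations and divergences of $n$-vectors are also divided by $n$. We write $\gamma_\nu$ for the law $\mathcal N(0,\nu I_n)$, and $[x]^+=\max\{x,0\}$.

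Over a block of length $n$, the channel is
\begin{equation}
Y=X_1+X_2+S_0+S_1+S_2+Z,
\end{equation}
where $S_j\sim\gamma_{Q_j}$ and $Z\sim\gamma_N$ are independent. We assume $Q_0\ge0$ and $Q_1,Q_2,N,P_1,P_2>0$. For $i=1,2$ we put $S_i=\sqrt{Q_i}\,G_i$ with $G_i\sim\gamma_1$.

\textbf{Encoding and decoding}: The messages $W_1,W_2$ are uniform, of rates $R_1,R_2$, and independent of each other, the states and the noise. Encoder $i$ sends
\begin{equation}\label{enc}
X_i=f_i(W_1,W_2,S_0,S_i),\qquad \|X_i\|^2\le P_i .
\end{equation}
The receiver estimates both messages from $Y$. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. Since the messages are shared, it is a triangle
\[
\{(R_1,R_2):\ R_1,R_2\ge0,\ R_1+R_2\le C\}.
\]

\begin{remark}
Model \eqref{enc} is the cooperation used by the Gaussian scheme of \cite{ZESA}. Unrestricted noiseless cribbing of real inputs would make the problem degenerate. The digits of one small input symbol can carry $(W_i,S_i)$ entirely, after which \cite{Costa} gives the state-free capacity. Remark \ref{rem:exchange} discusses state exchange at a finite rate.
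\end{remark}

\section{\textbf{Main Result}}
Call real numbers $(m_1,m_2,q_1,q_2,p)$ \emph{feasible} if $p\ge0$ and, with $c_i=\sqrt{Q_i}-q_i$,
\begin{equation}\label{feas}
m_1^2+c_1^2+p\le P_1,\qquad m_2^2+c_2^2\le P_2 .
\end{equation}
Here $m_i$ is the amplitude of the coherent signal, $q_i$ is the amplitude of the state left after cleaning, and $p$ is the power of a DPC layer sent by encoder 1 alone. Put
\[
m=m_1+m_2,\qquad t=N+q_2^2,\qquad v=p+q_1^2+t,\qquad V=m^2+v,
\]
\begin{equation}\label{rate}
R=\frac12\log\Big(1+\frac{m^2}{v}\Big)+\frac12\log\Big(1+\frac pt\Big)=\frac12\log\frac{V(p+t)}{v\,t}.
\end{equation}
Let $R^*$ be the maximum of $R$ over the feasible points. It does not depend on $Q_0$. It is the sum rate of \cite[Theorem 3]{ZESA} with the choice $\alpha_2=1$ there.

\begin{theorem}\label{main}
If
\begin{equation}\label{hyp}
Q_2\le\frac1{20}\min\Big\{P_2,\ \frac{P_1^2}{P_1+N}\Big\},
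\end{equation}
then $C=R^*$ for every $Q_0$ and $Q_1$.
\end{theorem}

Theorem \ref{main} follows from a more general criterion. For a feasible point with $m_1,m_2>0$, define
\begin{equation}
\theta_i=\frac{m_i}{m},\quad \lambda_i=\frac1{\theta_iV},\quad
\phi=\frac1{p+t}-\frac1v,\quad g=\frac1t-\phi,\quad
\kappa=\lambda_2-\frac1V=\frac{\theta_1}{\theta_2V}.
\end{equation}
Call the point \emph{stationary} if both constraints in \eqref{feas} are equalities and
\begin{align}
\phi+1/V&\le\lambda_1,\quad\text{with equality if }p>0,\label{S1}\\
q_1/v&=q_1/V+\lambda_1c_1,\label{S2}\\
g\,q_2&=q_2/V+\lambda_2c_2.\label{S3}
\end{align}
Since $g\ge1/v>1/V$, these conditions force $0<q_i<\sqrt{Q_i}$. We set $\beta=q_2^2$ and $\sigma=v/q_1$.

\begin{theorem}\label{crit}
Suppose that a stationary point satisfies one of the following conditions.

(A) $1/N\le g+\kappa$.

(B) There are $w,\tau>0$ such that $\eta:=\beta(1+w)/(tw)<1$ and
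\begin{align}
\frac{1+w}{t}-\frac{1-\eta}{\tau+t/(1+w)}&\le g+\kappa,\label{B1}\\
\eta+\frac{g^2\beta}{\kappa}+\sigma^2\Big[g^2tw+\frac\eta\tau-\kappa\Big]^+&\le1.\label{B2}
\end{align}
Then $C=R^*$ for every $Q_0$, and this point attains $R^*$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{crit}]
We first show that $R$ is achievable at every feasible point. This rate is due to \cite{ZESA}. For completeness we derive it with the dithered lattice form of DPC \cite{ESZ}, omitting any layer of zero power.

\textbf{Encoding}: Let $\Lambda_0,\Lambda_1$ be scaled copies of a $k$-dimensional lattice $\Lambda$, with second moments $m^2$ and $p$ per dimension. Split the pair of messages into two parts, and encode part $j$ into symbols $U_j\in\mathbb R^k/\Lambda_j$. For each sub-block of length $k$, take independent uniform dithers $D_0,D_1$. With $a_0=m^2/V$ and $a_1=p/(p+t)$, form
\begin{align*}
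M&=[U_0-a_0S_0-D_0]\bmod\Lambda_0,\\
L&=[U_1-a_1(S_0+M+q_1G_1)-D_1]\bmod\Lambda_1 .
\end{align*}
The inputs are $X_1=(m_1/m)M+L-c_1G_1$ and $X_2=(m_2/m)M-c_2G_2$. The dithers make $M$ and $L$ uniform on the Voronoi cells, independent of each other and of the messages, states and noise. Hence \eqref{feas} gives the power constraints.

\textbf{Decoding}: The receiver computes $[a_jY+D_j]\bmod\Lambda_j$. Modulo $\Lambda_j$, this equals $U_j$ plus an independent noise, which for $j=0,1$ respectively is
\[
-(1-a_0)M+a_0(L+q_1G_1+q_2G_2+Z),\qquad -(1-a_1)L+a_1(q_2G_2+Z).
\]
The second moments are $m^2v/V$ and $pt/(p+t)$. With uniform inputs, these two memoryless channels support the two terms of \eqref{rate}, each reduced by $\frac12\log(2\pi eG(\Lambda))$, where $G(\Lambda)$ is the normalized second moment. This loss can be made arbitrarily small \cite{ZF}. After a slight reduction of the powers, the law of large numbers allows the dithers to be fixed. Thus $C\ge R^*$.

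\textbf{Tools for the converse}: Let $D(A|T\,\|\gamma_\nu)$ be the divergence of the conditional law of $A$ from $\gamma_\nu$, averaged over $T$. Then
\begin{equation}\label{ent}
h(A|T)=\frac12\log(2\pi e\nu)+\frac{\|A\|^2-\nu}{2\nu}-D(A|T\,\|\gamma_\nu).
\end{equation}
We use three standard inequalities, in which $B\sim\gamma_\beta$ and $Z'\sim\gamma_\nu$ is independent of everything else:
\begin{align}
I(A;A+Z'|T)&\ge\frac1{2\nu}\big\|A-\E[A|A+Z',T]\big\|^2,\label{Fa}\\
\|\E[B|T]\|^2&\le2\beta\,I(B;T),\label{Fb}\\
I(B+Z';T)&\le\frac{\beta}{\beta+\nu}\,I(B;T).\label{Fc}
\end{align}
Inequality \eqref{Fa} follows from the I-MMSE formula \cite{GSV}, because the mean-square error decreases with the signal-to-noise ratio. Inequality \eqref{Fb} follows from the Gaussian rate--distortion bound. For \eqref{Fc}, put $a=\beta/(\beta+\nu)$. The conditional entropy power inequality bounds the left side by $-\frac12\log(1-a+ae^{-2I(B;T)})$, and the logarithm is concave.

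A \emph{description} of $B$ is a finite-dimensional random vector generated from $B$ using independent randomness. The next lemma constructs the genie.

\begin{lemma}\label{genie}
Assume (A) or (B). Let $B\sim\gamma_\beta$, and let $\Delta$ be a zero-mean, square-integrable function of $B$. For each $\xi>0$ there is a description $T$ of $B$ with the following property. Put
\[
\hat\Delta=\E[\Delta|T],\quad \Delta_f=\Delta-\hat\Delta,\quad A=B+\Delta_f+Z,\quad I_0=I(\hat\Delta;\hat\Delta+\sigma G),
\]
where $Z\sim\gamma_N$, $G\sim\gamma_1$ and $(B,T)$ are independent. Then
\begin{equation}\label{L1}
D(A|T\,\|\gamma_t)+g\ip{B}{\hat\Delta}\le I_0+\frac g2\|\Delta_f\|^2+\frac\kappa2\|\Delta\|^2+\xi .
\end{equation}
\end{lemma}

\emph{Proof}: Under (A), take $T$ constant. Comparing $B+\Delta+Z$ with $B+Z$ conditionally on $B$ bounds the divergence by $\|\Delta\|^2/(2N)$, and \eqref{L1} follows.

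Under (B), consider the functional
\[
F(T)=I(B;T)-\frac1{2\tau}\|\E[\Delta|T]\|^2 .
\]
It is at least $-\|\Delta\|^2/(2\tau)$, and it vanishes for constant $T$. Choose a description $T$ with $F(T)\le\inf F+\xi$. We compare $T$ with a coarser description and with a finer one.

\emph{1) A coarser description.} Let
\[
T_0=\hat\Delta+\sigma G,\qquad \Delta_c=\E[\Delta|T_0]=\E[\hat\Delta|T_0],\qquad \Delta_m=\hat\Delta-\Delta_c .
\]
The decomposition $\Delta=\Delta_c+\Delta_m+\Delta_f$ is orthogonal. We have $F(T)\le F(T_0)+\xi$ and $I(B;T_0)\le I_0$. Together with \eqref{Fa}, these give
\begin{equation}\label{c1}
I(B;T)\le I_0+\frac{\|\Delta_m\|^2}{2\tau}+\xi,\qquad \|\Delta_m\|^2\le2\sigma^2I_0 .
\end{equation}
By \eqref{Fb},
\begin{equation}\label{c2}
g\ip{B}{\Delta_c}\le g\sqrt{2\beta I_0}\,\|\Delta_c\|\le\frac{g^2\beta}{\kappa}I_0+\frac\kappa2\|\Delta_c\|^2 .
\end{equation}

\emph{2) A finer description.} Put $t_1=tw/(1+w)$ and $t_2=t/(1+w)$, so that $\eta=\beta/t_1$. Write $Z=Z_1+Z_2$ with independent $Z_1\sim\gamma_{t_1-\beta}$ and $Z_2\sim\gamma_{t_2}$. Let
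\[
T_1=(T,\Delta_f+Z_2),\qquad J=I(B;\Delta_f+Z_2|T)=I(\Delta_f;\Delta_f+Z_2|T).
\]
The inequality $F(T)\le F(T_1)+\xi$ reads $\|\E[\Delta_f|T_1]\|^2\le2\tau(J+\xi)$. Hence \eqref{Fa} gives $2t_2J\ge\|\Delta_f\|^2-2\tau(J+\xi)$, and so
\begin{equation}\label{c3}
J\ge\frac{\|\Delta_f\|^2}{2(t_2+\tau)}-\xi .
\end{equation}

\emph{3) The divergence.} Let $\tilde T=(T,T_0)$. The conditional law of $(B,Z_1,Z_2)$ given $\tilde T$ is the same as given $T$. Split $A=A_1+A_2$, where
\[
A_1=B+Z_1-gt_1\Delta_m,\qquad A_2=\Delta_f+Z_2+gt_1\Delta_m .
\]
Data processing and the chain rule give
\[
D(A|T\,\|\gamma_t)\le D(A_2|\tilde T\,\|\gamma_{t_2})+D(A_1|A_2,\tilde T\,\|\gamma_{t_1}).
\]
Since $\Delta_m$ is a function of $\tilde T$, identity \eqref{ent} yields
\begin{align*}
D(A_2|\tilde T\,\|\gamma_{t_2})&=\frac{\|\Delta_f\|^2+g^2t_1^2\|\Delta_m\|^2}{2t_2}-J,\\
D(A_1|A_2,\tilde T\,\|\gamma_{t_1})&=-g\ip{B}{\Delta_m}+\frac{g^2t_1}{2}\|\Delta_m\|^2+I(B+Z_1;A_2,\tilde T).
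\end{align*}
By \eqref{Fc}, the last term is at most $\eta I(B;A_2,\tilde T)=\eta\,(I(B;T)+J)$. As $t_1+t_1^2/t_2=tw$, we obtain
\[
D(A|T\,\|\gamma_t)+g\ip{B}{\Delta_m}\le\frac{\|\Delta_f\|^2}{2t_2}-(1-\eta)J+\eta I(B;T)+\frac{g^2tw}{2}\|\Delta_m\|^2 .
\]
Add \eqref{c2}, and use \eqref{c3} and the first part of \eqref{c1}. The left side of \eqref{L1} is then at most
\[
\frac12\Big(\frac1{t_2}-\frac{1-\eta}{t_2+\tau}\Big)\|\Delta_f\|^2
+\frac12\Big(g^2tw+\frac\eta\tau\Big)\|\Delta_m\|^2
+\frac\kappa2\|\Delta_c\|^2+\Big(\eta+\frac{g^2\beta}\kappa\Big)I_0+\xi .
\]
By \eqref{B1}, the first term is at most $\frac12(g+\kappa)\|\Delta_f\|^2$. By the second part of \eqref{c1} and by \eqref{B2}, the second and fourth terms sum to at most $\frac\kappa2\|\Delta_m\|^2+I_0$. This proves Lemma \ref{genie}.

\begin{lemma}\label{entropy}
Assume (A) or (B). For $i=1,2$, let $\Delta_i$ be a zero-mean, square-integrable function of $G_i$. Then $\tilde Y=q_1G_1+\Delta_1+q_2G_2+\Delta_2+Z$ satisfies
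\begin{equation}\label{L2}
h(\tilde Y)\ge\frac12\log\frac{2\pi e\,vt}{p+t}
+\frac{q_1}{v}\ip{G_1}{\Delta_1}-\frac\phi2\big(\|\Delta_1\|^2-p\big)
+gq_2\ip{G_2}{\Delta_2}-\frac\kappa2\|\Delta_2\|^2 .
\end{equation}
\end{lemma}

\emph{Proof}: Apply Lemma \ref{genie} to $B=q_2G_2$ and $\Delta=\Delta_2$. Let $\Sigma=\sigma G_1+\hat\Delta$, which is a function of $(G_1,T)$. Then
\[
h(\tilde Y)=I(G_1,T;\tilde Y)+h(A|T)\ge I(\Sigma;\tilde Y)+h(A|T)\ge h(\Sigma)-h(\Sigma-\tilde Y)+h(A|T).
\]
Since $G_1$ is Gaussian and independent of $\hat\Delta$,
\[
h(\Sigma)=\tfrac12\log(2\pi e\sigma^2)+I_0 .
\]
Next, $\Sigma-\tilde Y=\frac{p+t}{q_1}G_1-\Delta_1-A$, where $A$ has zero mean and is independent of $G_1$. Also $1/\phi=(p+t)^2/q_1^2+p+t$. Identity \eqref{ent} with $\nu=1/\phi$ therefore gives
\[
h(\Sigma-\tilde Y)\le\frac12\log\frac{2\pi e}{\phi}-\frac{q_1}{v}\ip{G_1}{\Delta_1}+\frac\phi2\big(\|\Delta_1\|^2-p+\|A\|^2-t\big).
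\]
Expand $h(A|T)$ by \eqref{ent} with $\nu=t$, and note that $\sigma^2\phi=v/(p+t)$. It follows that $h(\tilde Y)$ is at least the first three terms on the right of \eqref{L2}, plus
\[
\frac g2\big(\|A\|^2-t\big)+I_0-D(A|T\,\|\gamma_t).
\]
Here $\|A\|^2-t=2\ip{B}{\Delta_f}+\|\Delta_f\|^2$. By \eqref{L1}, the last display is at least $g\ip{B}{\Delta_2}-\frac\kappa2\|\Delta_2\|^2-\xi$. Letting $\xi\to0$ proves Lemma \ref{entropy}.

\textbf{Converse}: Take a sequence of reliable codes, and let $\Omega=(W_1,W_2,S_0)$. Put $M_i=\E[X_i|\Omega]$, and define $\Delta_i$ by $X_i=M_i-c_iG_i+\Delta_i$. Given $\Omega$, each $\Delta_i$ is a zero-mean function of $G_i$, and $Y-S_0=M_1+M_2+\tilde Y$. Fano's inequality gives
\[
R_1+R_2-o(1)\le I(W_1,W_2;Y|S_0)\le h(Y-S_0)-h(\tilde Y|\Omega).
\]
We have $\|M_1+M_2\|^2\le\sum_i\|M_i\|^2/\theta_i$ and $m^2=\sum_im_i^2/\theta_i$. So \eqref{ent} with $\nu=V$ gives
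\[
h(Y-S_0)\le\frac12\log(2\pi eV)+\sum_i\frac{\lambda_i}2\big(\|M_i\|^2-m_i^2\big)
+\frac1{2V}\Big(\sum_i\big(2q_i\ip{G_i}{\Delta_i}+\|\Delta_i\|^2\big)-p\Big).
\]
Apply Lemma \ref{entropy} for each value of $\Omega$, average, and subtract. With $p_1=p$ and $p_2=0$, conditions \eqref{S1}--\eqref{S3} yield
\begin{align*}
R_1+R_2-o(1)&\le R+\sum_i\frac{\lambda_i}2\big(\|M_i\|^2-m_i^2-2c_i\ip{G_i}{\Delta_i}+\|\Delta_i\|^2-p_i\big)\\
&=R+\sum_i\frac{\lambda_i}2\big(\|X_i\|^2-P_i\big)\le R .
\end{align*}
Hence $C\le R\le R^*\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We find a stationary point and verify (A) or (B).

\textbf{Stationarity}: Take a maximizer of $R$. We may assume $m_i\ge0$ and $0\le q_2\le\sqrt{Q_2}$, because $R$ increases with $m^2$ and does not increase with $t$. Then $m>0$, since otherwise $P_2>Q_2$ would allow us to raise $m_2$.

The constraints are convex and strictly feasible, so the Karush--Kuhn--Tucker conditions hold. Denote the multipliers of \eqref{feas} by $\lambda_i/2$. The conditions for $m_i$ read $\lambda_im_i=m/V$. Thus $m_i>0$, $\lambda_i=1/(\theta_iV)$, and both constraints are active. The conditions for $p,q_1,q_2$ are exactly \eqref{S1}--\eqref{S3}.

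\textbf{Bounds on the parameters}: All conditions are invariant under a common scaling of the powers, so we take $t=1$. Then $g=1-\phi$. Define
\[
u=\frac{p+1}{v},\qquad r=\sqrt{\kappa/\phi},\qquad d=\beta/\kappa .
\]
We have $\phi v=(1-u)/u$ and $\sigma^2=1/(u\phi)$. Also $\phi=(1-u)/(p+1)$, so $g\ge u$. Condition \eqref{S1} says $\phi V\le\theta_2/\theta_1=1/(\kappa V)$. Hence $\theta_1/\theta_2\le r\le1/(\phi V)\le u/(1-u)$, and so
\begin{equation}\label{P1}
\theta_1\le\frac r{1+r}\le u\le g\le1 .
\end{equation}

By \eqref{S2}, $c_1=\theta_1q_1m^2/v$. Therefore
\[
P_1-p=m_1^2+c_1^2=\theta_1^2(1+\phi V)\,u\,m^2\le\theta_1u\,(V-v),
\]
with equality if $p>0$. If $p=0$, this gives $P_1\le\theta_1Vg$. If $p>0$, then $\theta_1\phi V=\theta_2$, and it gives $P_1+1=\theta_2uv+\theta_1uV=\theta_1V$. So again $\theta_1Vg=\theta_1V-\theta_2\ge P_1$.

It follows that $P_1(1-g)\le\theta_1V\phi\,g\le g$, that is, $g\ge P_1/(P_1+1)$. By \eqref{hyp}, $P_1+1\le P_1+N+Q_2\le\frac{21}{20}(P_1+N)$. Consequently
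\begin{equation}\label{P2}
\theta_1Vg^2\ge\frac{P_1^2}{P_1+1}\ge19Q_2,\qquad
\theta_2^2V\ge m_2^2\ge P_2-Q_2\ge19Q_2 .
\end{equation}

By \eqref{S3}, $gq_2\le\sqrt{Q_2}/(\theta_2V)$, so $d\le Q_2/(\theta_1\theta_2Vg^2)$. Using \eqref{P1} and \eqref{P2},
\begin{equation}\label{P3}
19d\le\min\Big\{\frac1{\theta_2},\ \frac{\theta_2}{\theta_1^3}\Big\}\le\min\Big\{1+r,\ \frac52\Big\}.
\end{equation}
The bound $5/2$ follows by treating $\theta_2\ge2/5$ and $\theta_2<2/5$ separately. Since also $q_2\le\sqrt{Q_2}$,
\begin{equation}\label{P4}
\beta\le\frac{Q_2}{g\theta_2V}\le\frac{Q_2}{\theta_1\theta_2V}=\frac{Q_2}{\theta_1V}+\frac{Q_2}{\theta_2V}\le\frac2{19}.
\end{equation}

\textbf{The case $r\ge1.1$}: By \eqref{P3} and \eqref{P4},
\[
\frac1N-1=\frac{d\kappa}{1-\beta}\le\frac5{34}\,\kappa\le(1-r^{-2})\kappa=\kappa-\phi .
\]
This is condition (A).

\textbf{The case $r<1.1$}: Take $w=r\phi/(4g)$. By \eqref{P1}, $\phi/g\le1/r$, so $w\le1/4$. Moreover $g(1+w)=g+r(1-g)/4\le1$, and hence
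\begin{equation}\label{P5}
\eta=4drg(1+w)\le4dr<\tfrac12 .
\end{equation}
The number
\[
b:=1+w-g-\kappa=\phi\,(1-r^2+r/4+w)
\]
is positive, and it is at most $\phi(1+r)(5-4r)/4$. Define $\tau$ by equality in \eqref{B1}. Using $\kappa=4rwg$ and $d(2+w)\le1$,
\[
\tau=\frac{g+\kappa-\eta(1+w)}{b(1+w)}=\frac{g\,[1+4rw-4dr(1+w)^2]}{b(1+w)}\ge\frac{g(1-4dr)}{b(1+w)}>0 .
\]
With $(1+w)^2\le25/16$ and $d\le(1+r)/19$, this gives
\[
\frac\eta\tau\le r\phi\cdot\frac{25(1+r)^2(5-4r)}{16(19-4r-4r^2)}\le r\phi\Big(\frac12+\frac25r\Big).
\]
The last inequality is equivalent to $27-60.4r+17.4r^2+74.4r^3\ge0$. That holds because $13.5+13.5+74.4r^3\ge71r$, by the arithmetic--geometric mean inequality.

Finally, $g^2w\le r\phi/4$, $\kappa=r^2\phi$, $\sigma^2\le(1+r)/(r\phi)$ and $g^2\beta/\kappa\le d$. Together with \eqref{P5}, these bound the left side of \eqref{B2} by
\[
(1+r)\Big(\frac{1+4r}{19}+\frac34-\frac35r\Big)\le(1+r)(0.81-0.38r)<0.94 .
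\]
So (B) holds. In both cases Theorem \ref{crit} applies.
\end{proof}

\section{\textbf{Symmetric Channel}}
For equal parameters, condition (A) alone covers a wider range than \eqref{hyp}.

\begin{theorem}\label{sym}
Let $P_1=P_2=P$ and $Q_1=Q_2=Q$. If $P\ge3Q$ or $N\ge2Q$, then for every $Q_0$,
\begin{equation}\label{symC}
C=R^*=\max_{q:\,(\sqrt Q-q)^2\le P}\ \frac12\log\Big(1+\frac{4\,[P-(\sqrt Q-q)^2]}{N+2q^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{sym}]
The expression in \eqref{symC} vanishes at the endpoints and is positive between them, so it has an interior maximizer $q$. Take $p=0$, $q_i=q$ and $m_i=[P-(\sqrt Q-q)^2]^{1/2}$. Then $v=N+2q^2$, $g=1/v$, $\lambda_i=2/V$ and $\kappa=1/V$. The first-order condition for $q$ is
\[
q/v=(2\sqrt Q-q)/V,
\]
which is both \eqref{S2} and \eqref{S3}. In particular $0<q<\sqrt Q$.

Condition (A) reads $1/N-1/v\le1/V$. It implies \eqref{S1}, because $t\ge N$. By the first-order condition, (A) is equivalent to $N\ge2q(2\sqrt Q-q)$, that is, to $v\ge4q\sqrt Q$. This holds if $N\ge2Q$. If it fails, then
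\[
P=(\sqrt Q-q)^2+\frac{V-v}4=(\sqrt Q-q)^2+\frac{v(\sqrt Q-q)}{2q}<(\sqrt Q-q)(3\sqrt Q-q)<3Q .
\]
So it also holds if $P\ge3Q$, and Theorem \ref{crit} applies.
\end{proof}

The example plotted in \cite{ZESA} has $P=3$ and $Q_0=Q=N=1$. The maximizer in \eqref{symC} is $q=(\sqrt{33}-5)/4$, and
\[
C=\tfrac12\log_2\big(4+\sqrt{33}\big)\approx1.642\ \text{bits}.
\]
The state-free benchmark used there is $\frac12\log_213\approx1.850$ bits.

\begin{remark}
It was observed in \cite{ZESA} that the achievable rate is unaffected by $S_0$, and that cleaning can improve it. Under the hypotheses of Theorem \ref{main} or \ref{sym}, the capacity itself is unaffected by $S_0$. The optimal point found above has $0<q_i<\sqrt{Q_i}$, so each encoder cleans a part of its state but never all of it.
\end{remark}

\begin{remark}
A restriction such as \eqref{hyp} is necessary. Let $P_1=P_2=P<Q_1=Q_2$. Every feasible point has $t\ge(\sqrt{Q_2}-\sqrt P)^2$, so $R^*$ stays bounded as $N\to0$. Lattice strategies achieve $\frac12\log(\frac12+P/N)$ for arbitrary states \cite[Section V]{PZEK}, with $S_0$ absorbed into $S_1$. Hence the constant $20$ cannot be replaced by any number below $1$.
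\end{remark}

\begin{remark}\label{rem:exchange}
Assume \eqref{hyp}, and let the encoders also hold an interactive conversation about their states, with a transcript of at most $n\rho$ nats. Then the sum capacity is at most $R^*$ evaluated at the powers $(\sqrt{P_i}+\sqrt{2\rho Q_i})^2$. In particular, exchanging $o(n)$ bits does not help.

To see this, add the transcript to $\Omega$. Given $\Omega$, the vectors $G_1,G_2$ remain independent, and $D(G_i|\Omega\,\|\gamma_1)\le\rho$. Talagrand's inequality \cite{Tal} bounds the squared Wasserstein distance to $\gamma_1$ by twice the divergence. It therefore provides standard Gaussian vectors $G_1',G_2'$, independent of each other and of $\Omega$, with $\|G_i-G_i'\|^2\le2\rho$. Write $G_i$ as a function of $G_i'$, $\Omega$ and independent randomness, and add that randomness to $\Omega$. The converse now applies to the states $\sqrt{Q_i}\,G_i'$ and the inputs $X_i+\sqrt{Q_i}(G_i-G_i')$, since \eqref{hyp} remains true at larger powers.
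\end{remark}

\section{\textbf{Conclusion}}
The capacity region of the Gaussian MAC with shared messages, a common state and two private states was determined when one private state satisfies \eqref{hyp}, whatever the powers of the other two states. It was also determined for the symmetric channel with $P\ge3Q$ or $N\ge2Q$. In these regimes, coherent transmission with partial cleaning and DPC is optimal, and aligning the private states brings no gain. We have not determined the exact boundary of the set on which $C=R^*$, or the capacity outside the conditions of Theorem \ref{crit}.

\end{document}
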